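\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\Sg}{\mathbf{\Sigma}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\sto}{\stackrel{st}{\longrightarrow}}
\allowdisplaybreaks

\title[SEM with jumps of arbitrary activity]{Efficient inference in SEM for diffusion processes with jumps of arbitrary activity}
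\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper treats structural equation modeling (SEM) from high-frequency data when the latent processes have jumps of any activity, including infinite variation. If the volatilities of the highly active latent components are free parameters, all other parameters are estimated at rate $\sqrt n$, and a quasi-likelihood ratio statistic has the usual chi-squared limit. We also show that the jumps carry first-order information on the loadings. A quasi-likelihood that uses them gives a mixed normal estimator, whose asymptotic covariance is smaller than that of the threshold estimator of Kusano and Uchida even for jumps of finite activity. When the jump parts are L\'evy processes, a convolution theorem shows that this covariance is optimal.
\end{abstract}
\maketitle

\section{Introduction}

Our subject is structural equation modeling (SEM) for latent processes with jumps. On a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\bP)$, a $p$-dimensional observable process $X=(X_1^\top,X_2^\top)^\top$ is linked to latent processes by
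\begin{align*}
X_{1,t}=\mathbf\Lambda_1\xi_t+\delta_t,\qquad X_{2,t}=\mathbf\Lambda_2\eta_t+\varepsilon_t,\qquad \mathbf\Psi\eta_t=\mathbf\Gamma\xi_t+\zeta_t,
\end{align*}
where $\mathbf\Lambda_1,\mathbf\Lambda_2$ have full column rank and $\mathbf\Psi$ is invertible. Eliminating $\eta$ gives
\begin{align}
X_t=\begin{pmatrix}\mathbf\Lambda_1\\ \mathbf\Lambda_2\mathbf\Psi^{-1}\mathbf\Gamma\end{pmatrix}\xi_t
+\begin{pmatrix}\mathbb I\\0\end{pmatrix}\delta_t
+\begin{pmatrix}0\\ \mathbb I\end{pmatrix}\varepsilon_t
+\begin{pmatrix}0\\ \mathbf\Lambda_2\mathbf\Psi^{-1}\end{pmatrix}\zeta_t
=\sum_{j=1}^mA_jL_{j,t}.\label{sem}
\end{align}
The \emph{blocks} $L_1,\dots,L_m$ are subvectors of $\xi,\delta,\varepsilon,\zeta$ that are driven by independent noises. They may be the four processes themselves, or their single coordinates if those have independent noises. We list them in order of non-decreasing dimension. Every $A_j$ has full column rank.

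Each block is the sum of a drift, a Brownian motion with constant volatility matrix $\Sg_j$, and a jump part
\begin{align*}
Y_{j,t}=\int_0^t\!\!\int_{E_j}c_j(s,z)\mathbf 1_{\{\gamma(z)\le1\}}\tilde\mu(ds,dz)+\int_0^t\!\!\int_{E_j}c_j(s,z)\mathbf 1_{\{\gamma(z)>1\}}\mu(ds,dz).
\end{align*}
Here $E$ is the disjoint union of Polish spaces $E_1,\dots,E_m$, and $\mu$ is an $(\mathcal F_t)$-Poisson random measure on $\mathbb R_+\times E$ with intensity $dt\,\lambda(dz)$ and compensated version $\tilde\mu$. The $c_j$ are predictable, and $\gamma:E\to(0,\infty)$ satisfies $\int(\gamma^2\wedge1)d\lambda<\infty$. Thus
\begin{align}
X_t=X_0+\int_0^tb_sds+\Sg^{1/2}W_t+\sum_{j=1}^mA_jY_{j,t},\qquad \Sg=\sum_{j=1}^mA_j\Sg_jA_j^\top,\label{model}
\end{align}
where $W$ is a $p$-dimensional standard $(\mathcal F_t)$-Wiener process. We take $X_0$ non-random and $\Sg$ positive definite. Only the form \eqref{model} is used below. The objects $b,c_j,\lambda,\gamma$ are unknown. The data are $(X_{t_i})_{i=0}^n$ with $t_i=ih_n$, and the horizon $T=nh_n$ is fixed.

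For independent samples, normal-theory inference in SEM is known to tolerate non-normal latent variables, provided that they are independent and have unrestricted covariance matrices. See Anderson and Amemiya \cite{AA88}, Browne and Shapiro \cite{BS} and Amemiya and Anderson \cite{AA90}. We take from this literature the idea of centering an estimator at a random point of the parameter space.

With high-frequency data, jumps are usually removed by a threshold; see Shimizu and Yoshida \cite{SY} and Mancini \cite{Man}. This gives a central limit theorem for the volatility when the jump activity $r$ is below one (Jacod \cite{J08}). For $r>1$, Jacod and Rei{\ss} \cite{JR} proved that the minimax rate is only $(n\log n)^{-(2-r)/2}$. Jacod and Todorov \cite{JT} recovered the rate $n^{-1/2}$ for stable-like jumps by local empirical characteristic functions. Papagiannouli \cite{Pap} obtained it for the covariance of a bivariate L\'evy process whose co-jumps have low activity. In another direction, Li, Todorov and Tauchen \cite{LTT} estimated a linear relation between the jumps of two observed processes and found its efficiency bound.

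SEM for jump-diffusions is due to Kusano and Uchida \cite{KU}. For jumps of finite activity, under moment, density and non-degeneracy conditions, they proved that the threshold quasi-maximum likelihood estimator is asymptotically $N(0,\bI_c^{-1})$, where $\bI_c$ is the Gaussian information. They also obtained a chi-squared goodness-of-fit test. Their later papers \cite{KUaic,KUbic} develop model selection in that framework. We improve the results of \cite{KU} in two ways.
\begin{enumerate}
\item[(a)] \emph{Arbitrary activity.} A block whose volatility matrix is a free parameter may have jumps of any activity, with no stable-like form, symmetry, density or moments. The other parameters, including all loadings, are still estimated at rate $\sqrt n$, and the test keeps its chi-squared limit. The procedures do not depend on the activities.
\item[(b)] \emph{Efficiency.} Discarding the jumps loses information, already in the setting of \cite{KU}. We attain the covariance $(\bI_c+\bI_d)^{-1}$, where $\bI_d\ge0$ is an explicit sum over all jumps. We prove that it is optimal for arbitrary L\'evy jump parts and arbitrary drift.
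\end{enumerate}
Local characteristic functions are borrowed from \cite{JT}. Second derivatives of the log-characteristic function were used for L\'evy measures by Nickl et al.\ \cite{NRST}, and for separating independent sources by Yeredor \cite{Yer}. The fact behind (b), that one jump reveals its direction up to an error of order $n^{-1/2}$, underlies \cite{LTT}. In our problem the source of each jump is latent, there may be infinitely many jumps, and their information has to be combined with that of the diffusion part.

Section \ref{sec2} lists notation and assumptions. Section \ref{sec3} states the results on the volatility matrix, the parameter and the test, in this order. Section \ref{sec4} evaluates the gain in an example, and Section \ref{sec5} contains the proofs.

\section{Notation and Assumptions}\label{sec2}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the $L^2(\bP)$ norm. Let $\bar p=p(p+1)/2$, let $\vech$ be the half-vectorization, and let $\mathbb D_p^+$ be the Moore--Penrose inverse of the duplication matrix. For a process $F$, put $\Delta_i^nF=F_{t_i}-F_{t_{i-1}}$ and $\Delta F_s=F_s-F_{s-}$. Sums over $s$ run over $(0,T]$. The arrow $\sto$ means $\mathcal F$-stable convergence in law (see \cite{JP}), and $Z_d$ is a standard normal vector in $\mathbb R^d$ independent of $\mathcal F$. The upper $\alpha$ point of $\chi^2_d$ is $\chi^2_d(\alpha)$.

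The true value of $\Sg$ is $\Sg_0$, and $\bW_0=2\mathbb D_p^+(\Sg_0\otimes\Sg_0)\mathbb D_p^{+\top}$. For symmetric $M,M'$ one has the standard identity
\begin{align}
\tfrac12\tr(\Sg_0^{-1}M\Sg_0^{-1}M')=(\vech M)^\top\bW_0^{-1}\vech M'.\label{Wid}
\end{align}
There is one assumption on the dynamics.
\begin{enumerate}
\item[\textbf{[A1]}] There are stopping times $\tau_k\uparrow\infty$ with the following property. On $[0,\tau_k]$, the coefficients coincide with predictable coefficients for which $b$ is left-continuous and, with a constant $C$ depending on $k$,
\begin{align}
|b_t|\le C,\qquad |c_j(t,z)|\le C\gamma(z)\ \text{ if }\gamma(z)\le1,\qquad
\bE\int_{E_j\cap\{\gamma\le1\}}|c_j(t,z)-c_j(s,z)|^2\lambda(dz)\le C|t-s|.\label{bdd}
\end{align}
\end{enumerate}

\begin{remark}
Suppose that $b$ is adapted, left-continuous and locally bounded. Then [A1] holds in each of the following cases.
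\begin{enumerate}
\item[(i)] The measure $\lambda$ is finite. Take $\gamma\equiv2$. This covers the model of \cite{KU}.
\item[(ii)] The $Y_j$ are L\'evy processes with arbitrary L\'evy measures. Take $c_j(t,z)=z$ and $\gamma(z)=|z|$.
\item[(iii)] $c_j(t,z)=\bar c_j(L_{j,t-},z)$, where $|\bar c_j(0,z)|$ and the Lipschitz constant of $\bar c_j(\cdot,z)$ are at most $\gamma(z)$. Stop the blocks when they leave a large ball, and project them onto that ball.
\end{enumerate}
\end{remark}

\section{Main Theorem}\label{sec3}

We begin with the estimation of $\Sg$. Put
\begin{align*}
a_n=1/\log n,\qquad u_n=\sqrt{h_n}\,\log n,\qquad k_n=\lceil\sqrt n\log n\rceil.
\end{align*}
Divide $\{1,\dots,n\}$ into windows $\mathcal N_l$ of consecutive integers, with sizes $n_l\in[k_n,2k_n]$. Fix a compactly supported $C^2$ probability density $K$ on $\mathbb R^p$, with Hessian $\nabla^2K$, and let $\hat K(x)=\int\cos(v^\top x)K(v)dv$. Define
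\begin{align*}
\hat\varphi_l(v)=\frac1{n_l}\sum_{i\in\mathcal N_l}\exp\Bigl(\frac{\ii v^\top\Delta_i^nX}{u_n}\Bigr),\qquad
\hat\Sg_n=-\frac{u_n^2}{T}\sum_ln_l\int\log\Bigl(|\hat\varphi_l(v)|\vee\frac12\Bigr)\nabla^2K(v)\,dv.
\end{align*}
The effect of the jumps on $\hat\Sg_n$ is described by the random matrices
\begin{align*}
B_{j,n}=\frac1T\sum_s\Delta Y_{j,s}\Delta Y_{j,s}^\top\,\hat K(A_j\Delta Y_{j,s}/u_n).
\end{align*}

\begin{theorem}\label{th1}
Under [A1], $\hat\Sg_n\pto\Sg_0$ and
\begin{align*}
\sqrt n\,\vech\Bigl(\hat\Sg_n-\Sg_0-\sum_{j=1}^mA_jB_{j,n}A_j^\top\Bigr)\sto\bW_0^{1/2}Z_{\bar p}.
\end{align*}
Almost surely $B_{j,n}\to0$. If $\sum_s|\Delta Y_{j,s}|^r<\infty$ for some $r\in(0,2]$, then $B_{j,n}=O(u_n^{2-r})$.
\end{theorem}

The bias can be much larger than $n^{-1/2}$. However, it only changes $\Sg_j$ into $\Sg_j+B_{j,n}$, so it preserves the structure of the SEM.

We turn to the parameter. Let $\Theta\subset\mathbb R^q$ be compact, and let $A_j(\theta)$ and $\Sg_j(\theta)$ be $C^2$ on a neighborhood of $\Theta$. Suppose that each $A_j(\theta)$ has full column rank and that $\Sg(\theta)=\sum_jA_j(\theta)\Sg_j(\theta)A_j(\theta)^\top$ is positive definite. Let $V_j(\theta)$ be the column space of $A_j(\theta)$, and set
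\begin{align*}
A_j^-(\theta)=\bigl\{A_j(\theta)^\top\Sg(\theta)^{-1}A_j(\theta)\bigr\}^{-1}A_j(\theta)^\top\Sg(\theta)^{-1},\qquad
Q_j(\theta)=\Sg(\theta)^{-1}\bigl\{\mathbb I_p-A_j(\theta)A_j^-(\theta)\bigr\}.
\end{align*}
Then $Q_j(\theta)$ is symmetric, $Q_j(\theta)A_j(\theta)=0$, $Q_j(\theta)\Sg(\theta)Q_j(\theta)=Q_j(\theta)$, and
\begin{align}
x^\top Q_j(\theta)x=\min_y\,(x-A_j(\theta)y)^\top\Sg(\theta)^{-1}(x-A_j(\theta)y),\label{prof}
\end{align}
with the minimum at $y=A_j^-(\theta)x$. The true value $\theta_0$ is an interior point of $\Theta$. We write $\partial_k=\partial/\partial\theta^{(k)}$, and functions of $\theta$ without an argument are evaluated at $\theta_0$. Let $\Delta_0$ be the Jacobian of $\vech\Sg(\theta)$ at $\theta_0$. We use the following conditions.
\begin{enumerate}
\item[\textbf{[B1]}] $\Sg(\theta)=\Sg_0$ only for $\theta=\theta_0$, and $\Delta_0$ has rank $q$.
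\item[\textbf{[B2]}] There is a possibly empty set $\cJ\subset\{1,\dots,m\}$ such that:
\begin{enumerate}
\item[(a)] for some $r\in(0,1)$ and all $j\notin\cJ$, $\sum_s|\Delta Y_{j,s}|^r<\infty$ almost surely;
\item[(b)] $\theta=(\beta,(\sigma_j)_{j\in\cJ})$ with $\vech\Sg_j(\theta)=\sigma_j$ for $j\in\cJ$, while $A_1(\theta),\dots,A_m(\theta)$ and $\Sg_j(\theta)$, $j\notin\cJ$, depend on $\beta$ only.
\end{enumerate}
\item[\textbf{[B3]}] There is $\nu>0$ such that, almost surely, for each $j$ all but finitely many jump times $s\le T$ of $Y_j$ satisfy $\dist(\Delta X_s,V_{j'})\ge|\Delta X_s|^\nu$ for every $j'<j$.
\end{enumerate}
Condition [B1] is the identifiability condition of \cite{KU}. Condition [B2] puts no restriction on the jumps of the blocks in $\cJ$. Condition [B3] is needed only when the jumps are used for estimation. It holds with $\nu=2$ if, for each $j$, either $Y_j$ has finite activity or $V_j\cap V_{j'}=\{0\}$ for all $j'<j$. In particular, for jumps of finite activity, [B2] holds with $\cJ=\emptyset$ and [B3] is automatic.

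Let $\hat\theta_n$ be a measurable maximizer over $\Theta$ of
\begin{align*}
\bH_n(\theta)=-\frac n2\log\det\Sg(\theta)-\frac n2\tr\bigl\{\Sg(\theta)^{-1}\hat\Sg_n\bigr\}.
\end{align*}
To use the jumps, we assign each large increment to a block. With $\min\emptyset=\infty$, put
\begin{align*}
\hat\ell_i=\min\bigl\{j:\dist(\Delta_i^nX,V_j(\hat\theta_n))\le h_n^{1/4}\bigr\},\qquad
\hat C_{j,n}=\frac1T\sum_{i:\hat\ell_i=j}\chi_n(\Delta_i^nX)(\Delta_i^nX)(\Delta_i^nX)^\top,
\end{align*}
where $\chi_n(x)=(|x|/a_n-1)_+\wedge1$. Let $\tilde\theta_n$ be a measurable maximizer over $\Theta$ of
\begin{align*}
\tilde\bH_n(\theta)=\bH_n(\theta)-\frac n2\sum_{j=1}^m\tr\bigl\{Q_j(\theta)\hat C_{j,n}\bigr\}.
\end{align*}
By \eqref{prof}, the added term is the weighted Gaussian exponent of the large increments, maximized over the unknown jump sizes.

For a jump time $s$ of $X$, let $\ell_s=\min\{j:\Delta X_s\in V_j\}$, and let $\ell_s=\infty$ at other times. Define
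\begin{align*}
\bI_c=\Delta_0^\top\bW_0^{-1}\Delta_0,\qquad
(\bI_d)_{kk'}=\frac1T\sum_{j=1}^m\sum_{s:\ell_s=j}\bigl((\partial_kA_j)A_j^-\Delta X_s\bigr)^\top Q_j\bigl((\partial_{k'}A_j)A_j^-\Delta X_s\bigr),
\end{align*}
and $\bI=\bI_c+\bI_d$. The series converges because $\sum_s|\Delta X_s|^2<\infty$. Let $\Pi$ be the matrix with $\Pi\theta=\beta$. Put $\hat\beta_n=\Pi\hat\theta_n$, $\tilde\beta_n=\Pi\tilde\theta_n$ and
\begin{align*}
\theta_n=\bigl(\beta_0,(\sigma_{j,0}+\vech B_{j,n})_{j\in\cJ}\bigr).
\end{align*}

\begin{theorem}\label{th2}
Assume [A1], [B1] and [B2].
\begin{enumerate}
\item[(i)] $\hat\theta_n\pto\theta_0$ and $\sqrt n(\hat\theta_n-\theta_n)\sto\bI_c^{-1/2}Z_q$.
\item[(ii)] If [B3] also holds, then $\tilde\theta_n\pto\theta_0$, $-n^{-1}\partial_\theta^2\tilde\bH_n(\tilde\theta_n)\pto\bI$, and
\begin{align*}
\sqrt n(\tilde\theta_n-\theta_n)\sto(\bI_c+\bI_d)^{-1/2}Z_q.
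\end{align*}
In particular, $\sqrt n(\tilde\beta_n-\beta_0)\sto\Pi\bI^{-1/2}Z_q$.
\end{enumerate}
\end{theorem}

\begin{remark}
Under the assumptions of \cite{KU} we may take $\cJ=\emptyset$, so that $\beta=\theta$ and $\theta_n=\theta_0$. Part (i) then gives the limit law in Theorem 2 of \cite{KU}, and part (ii) improves it. In general $\bI_d$ vanishes outside its $\beta$-block, and taking Schur complements gives
\begin{align*}
(\Pi\bI^{-1}\Pi^\top)^{-1}=(\Pi\bI_c^{-1}\Pi^\top)^{-1}+\Pi\bI_d\Pi^\top.
\end{align*}
The last term is non-zero as soon as one jump with $\ell_s=j$ has $(\partial_kA_j)A_j^-\Delta X_s\notin V_j$ for some $k$.
\end{remark}

\begin{remark}
Neither estimator depends on $\cJ$, $r$ or $\nu$. If $j\in\cJ$ and the jumps of $Y_j$ are $r_j$-summable with $r_j\in(1,2)$, then $\sigma_j$ is estimated with error $O_p(n^{-(2-r_j)/2}(\log n)^{2-r_j})$. The power of $n$ is that of the minimax rate in \cite{JR} for a directly observed process.
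\end{remark}

We next show that the covariance in Theorem \ref{th2} (ii) cannot be reduced. Let $X^c_t=\int_0^tb_sds+\Sg_0^{1/2}W_t$. For $\theta$ near $\theta_0$, set
\begin{align}
X^\theta_t=X_0+\Sg(\theta)^{1/2}\Sg_0^{-1/2}X^c_t+\sum_{j=1}^mA_j(\theta)\bigl\{A_j^-A_j(\theta)\bigr\}^{-1}Y_{j,t}.\label{sub}
\end{align}
This process has the form \eqref{model} with parameter $\theta$, and $X^{\theta_0}=X$. The drift and the jump parts, which are nuisance parameters, have been transformed linearly. Compute an estimator $\check\beta_n$ from the observations of $X^{\theta_0+\vartheta/\sqrt n}$. We call it \emph{regular} if $(\bI,\sqrt n(\check\beta_n-\beta_0)-\Pi\vartheta)$ converges in law to a pair $(\bI,\Xi)$ whose law does not depend on $\vartheta\in\mathbb R^q$.

\begin{theorem}\label{th3}
Assume [A1] and [B1]--[B3]. Suppose that $c_j(t,z)=c_j(z)$ is non-random for every $j$, and that almost surely $\ell_s=j$ at each jump time of $Y_j$. Then $\tilde\beta_n$ is regular. For every regular estimator, the conditional law of $\Xi$ given $\bI$ is the convolution of $N(0,\Pi\bI^{-1}\Pi^\top)$ with a probability measure.
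\end{theorem}

The condition on $\ell_s$ holds, for example, if the spaces $V_j$ meet pairwise only at $0$. Theorem \ref{th2} allows state-dependent jump coefficients, but we do not prove the lower bound for them.

Finally, let $q<\bar p$ and consider goodness of fit. The null hypothesis $H_0$ is that the parametric model is true at an interior point $\theta_0$. The alternative $H_1$ is that $\Sg_0\ne\Sg(\theta)$ for all $\theta\in\Theta$. Set
\begin{align*}
\mathbf T_n=n\Bigl[\log\det\Sg(\hat\theta_n)-\log\det\hat\Sg_n+\tr\bigl\{\Sg(\hat\theta_n)^{-1}\hat\Sg_n\bigr\}-p\Bigr]
\end{align*}
if $\hat\Sg_n$ is positive definite, and $\mathbf T_n=0$ otherwise.

\begin{theorem}\label{th4}
Assume [A1].
\begin{enumerate}
\item[(i)] Under $H_0$, [B1] and [B2], $\mathbf T_n\dto\chi^2_{\bar p-q}$.
\item[(ii)] Under $H_1$, $\bP(\mathbf T_n>\chi^2_{\bar p-q}(\alpha))\to1$ for every $\alpha\in(0,1)$.
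\end{enumerate}
\end{theorem}

The proofs of Theorems \ref{th2} (i) and \ref{th4} (i) use the correctness of the model only through $\Sg_0=\Sg(\theta_0)$ and $A_j=A_j(\theta_0)$ for $j\in\cJ$. With $\cJ=\emptyset$ this is the null hypothesis of \cite{KU}. Theorem \ref{th4} (ii) does not need the uniqueness of the pseudo-true parameter, which is assumed there.

\section{Example}\label{sec4}

We use the design of Section 4 in \cite{KU}. The comparison is analytic and asymptotic; no simulation is reported.

\subsection{True model}
Here $p=12$, $\mathbf\Psi=\mathbb I_2$, $\mathbf\Gamma=(0.7,-0.8)^\top$, $\mathbf\Lambda_1=(1,0.7,1.3,0.9)^\top$ and
\begin{align*}
\mathbf\Lambda_2=\begin{pmatrix}1&0.8&1.4&1.2&0&0&0&0\\0&0&0&0&1&0.6&1.3&0.9\end{pmatrix}^\top.
\end{align*}
The $m=15$ coordinates of $\xi,\delta,\varepsilon,\zeta$ are independent L\'evy-driven Ornstein--Uhlenbeck processes. The volatilities of $\xi,\delta^{(1)},\delta^{(2)}$ are $1.44$, $2.56$ and $0.49$. In \cite{KU} the jumps are compound Poisson. We allow fifteen arbitrary L\'evy measures.

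\subsection{Correctly specified model}
The parameter consists of eleven coefficients $\beta$ and the fifteen volatilities, so $q=26$. The coefficients are the entries of $\mathbf\Lambda_1,\mathbf\Lambda_2,\mathbf\Gamma$ other than $0$ and $1$, and $\theta^{(1)}$ is the second entry of $\mathbf\Lambda_1$. Each parameter is a rational function of $\Sg(\theta)$ that is regular at $\Sg_0$; for instance $\theta^{(1)}=\Sg(\theta)_{23}/\Sg(\theta)_{13}$. This gives [B1]. Condition [B2] holds with $\cJ=\{1,\dots,15\}$. The $V_j$ are distinct lines, so [B3] and the conditions of Theorem \ref{th3} hold. Hence, for all L\'evy measures, $\tilde\beta_n$ is efficient at rate $\sqrt n$ and $\mathbf T_n\dto\chi^2_{52}$.

\subsection{Gain in efficiency}
Let $\xi$ be block $1$ and $J=T^{-1}\sum_s(\Delta\xi_s)^2$. The vector $x=(-0.7,1,0,\dots,0)^\top$ is orthogonal to $V_1$, and $x^\top\Sg_0x=0.49+0.7^2\cdot2.56=1.7444$. By \eqref{prof} and the Cauchy--Schwarz inequality, $y^\top Q_1y\ge(x^\top y)^2/1.7444$ for all $y$. Therefore $\vartheta^\top\bI\vartheta\ge J(\vartheta^{(1)})^2/1.7444$ for all $\vartheta$, which means that
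\begin{align*}
(\bI^{-1})_{11}\le1.7444/J.
\end{align*}
On the other hand, $\bI_c$ is the Fisher information of one $N(0,\Sg(\theta))$ observation. It can only increase if the standardized factor is also observed. In that larger experiment $\theta^{(1)}$ is the ratio of the slopes in two independent regressions, and its variance bound is $1.7444/1.44$. Thus
\begin{align*}
(\bI_c^{-1})_{11}\ge1.7444/1.44.
\end{align*}
The asymptotic variance of the threshold estimator of $\theta^{(1)}$ is therefore at least $J/1.44$ times ours. For the jumps used in \cite{KU}, $\bE J=15$, and at $J=15$ this factor exceeds ten.

\section{Proofs}\label{sec5}

We write $h,a,u$ for $h_n,a_n,u_n$, so that $h/u^2=a^2$. The letter $C$ denotes constants that do not depend on $n$, and $n$ is taken large. Since $\bP(\tau_k>T)\to1$, we may assume that \eqref{bdd} holds on all of $[0,T]$. Conditions [B2] (a) and [B3] are used only path by path, so it suffices to have them on $\{\tau_k>T\}$.

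Put $c(t,z)=A_jc_j(t,z)$ for $z\in E_j$, and
\begin{align*}
w_i=\Sg_0^{1/2}\Delta_i^nW,\qquad G_n=\sqrt n\Bigl(\frac1T\sum_{i=1}^nw_iw_i^\top-\Sg_0\Bigr).
\end{align*}
For $\epsilon\in(0,1]$, let $\cT_\epsilon$ be the finite set of times $s\le T$ at which $\mu$ has an atom $(s,z)$ with $\gamma(z)>\epsilon$. Let $\kappa(\epsilon)=\int_{\{\gamma\le\epsilon\}}\gamma^2d\lambda$, which tends to $0$ with $\epsilon$. Define $i(s)$ by $s\in(t_{i(s)-1},t_{i(s)}]$. The notation $F_n\approx F_n(\epsilon)$ means that
\begin{align*}
\lim_{\epsilon\to0}\limsup_{n\to\infty}\bP\bigl(|F_n-F_n(\epsilon)|>x\bigr)=0\quad\text{for all }x>0.
\end{align*}
The first lemma is a standard fact; compare \cite[Chapter 4]{JP}.

\begin{lemma}\label{lem1}
For fixed $\epsilon$, the variables $\vech G_n$ and $h^{-1/2}w_{i(s)}$, $s\in\cT_\epsilon$, converge jointly and stably. Given $\mathcal F$, the limits are independent with laws $N(0,\bW_0)$ and $N(0,\Sg_0)$, respectively.
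\end{lemma}

\begin{proof}
Condition on $\mu$, which is independent of $W$, and fix times $r_1,\dots,r_N$. For large $n$ the indices $i(s)$ are distinct, so the $h^{-1/2}w_{i(s)}$ are independent $N(0,\Sg_0)$ variables. Remove the contribution of these finitely many intervals from $G_n$ and from $(W_{r_1},\dots,W_{r_N})$. This changes both by $o_p(1)$ and makes them independent of the $w_{i(s)}$. By the Lindeberg theorem the two are jointly asymptotically normal. They are uncorrelated because third moments of centered Gaussian variables vanish. This proves stable convergence with respect to $\sigma(W,\mu)$. All the variables are $\sigma(W,\mu)$-measurable, so it also holds with respect to $\mathcal F$.
\end{proof}

\begin{proposition}\label{pr1}
Under [A1], $\sqrt n\bigl(\hat\Sg_n-\Sg_0-\sum_jA_jB_{j,n}A_j^\top\bigr)=G_n+o_p(1)$.
\end{proposition}

\begin{proof}
Integrating by parts twice gives, for symmetric $M$ and $x\in\mathbb R^p$,
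\begin{align}
\int\frac{v^\top Mv}{2}\nabla^2K(v)dv=M,\qquad u^2\int\Bigl(1-\cos\frac{v^\top x}{u}\Bigr)\nabla^2K(v)dv=xx^\top\hat K(x/u).\label{ibp}
\end{align}
Since $A_j$ has full column rank, the second identity implies
\begin{align}
|y|^2|\hat K(A_jy/u)|\le C(|y|^2\wedge u^2).\label{Kb}
\end{align}
Deleting one jump from $X$ changes a single $\hat\varphi_l$ by at most $2/n_l$. It therefore changes $\hat\Sg_n$ and the $B_{j,n}$ by at most $Cu^2=o(n^{-1/2})$. So we may delete the finitely many jumps with $\gamma>1$, keeping the coefficients unchanged. In this proof, integrals in $z$ are then over $\{\gamma\le1\}$.

Fix $v$ in the support of $K$ and put $y=v/u$. All bounds below are uniform in $v$. Let
\begin{align*}
\psi^0_t=\frac12y^\top\Sg_0y+\int\bigl(1-e^{\ii y^\top c(t,z)}+\ii y^\top c(t,z)\bigr)\lambda(dz),\qquad
\psi_t=\psi_t^0-\ii y^\top b_t,\qquad \pi_i=\int_{t_{i-1}}^{t_i}\psi_sds.
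\end{align*}
The derivative of $x\mapsto1-e^{\ii x}+\ii x$ is bounded by $|x|$. Hence \eqref{bdd} and the Cauchy--Schwarz inequality give
\begin{align}
|\psi^0_t|\le Cu^{-2},\qquad|\psi_t-\psi_t^0|\le Cu^{-1},\qquad\|\psi^0_t-\psi^0_s\|_2\le Cu^{-2}|t-s|^{1/2}.\label{psi}
\end{align}

\emph{Step 1: a single increment.} Define the martingales
\begin{align*}
M^c_t=\ii y^\top\Sg_0^{1/2}W_t,\qquad M^d_t=\int_0^t\!\!\int(e^{\ii y^\top c(s,z)}-1)\tilde\mu(ds,dz),\qquad M=M^c+M^d.
\end{align*}
Their brackets satisfy $d\langle M^c,\overline{M^c}\rangle\le Cu^{-2}dt$ and $d\langle M^d,\overline{M^d}\rangle\le C\kappa_nu^{-2}dt$, where $\kappa_n=\int(\gamma^2\wedge u^2)d\lambda\to0$. On $[t_{i-1},t_i]$ the process
\begin{align*}
\mathcal E_t=\exp\Bigl\{\ii y^\top(X_t-X_{t_{i-1}})+\int_{t_{i-1}}^t\psi_sds\Bigr\}
\end{align*}
is bounded, and It\^o's formula gives $d\mathcal E_t=\mathcal E_{t-}dM_t$. Thus $\bE|\mathcal E_t-1|^2\le Ca^2$. The variables $\sm_i=\mathcal E_{t_i}-1$ are bounded martingale differences with
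\begin{align}
e^{\ii y^\top\Delta_i^nX}=e^{-\pi_i}(1+\sm_i),\qquad\bE|\sm_i|^2\le Ca^2.\label{mi}
\end{align}
Moreover,
\begin{align*}
\mathcal E'_t:=\mathcal E_t-1-(M^c_t-M^c_{t_{i-1}})=M^d_t-M^d_{t_{i-1}}+\int_{t_{i-1}}^t(\mathcal E_{s-}-1)dM_s
\end{align*}
satisfies $\bE|\mathcal E'_t|^2\le Ca^2(\kappa_n+a^2)$. We have
\begin{align*}
\sm_i=\Delta_i^nM+\int_{t_{i-1}}^{t_i}(M^c_s-M^c_{t_{i-1}})dM^c_s+\rho_i,\qquad
\rho_i=\int_{t_{i-1}}^{t_i}(\mathcal E_{s-}-1)dM^d_s+\int_{t_{i-1}}^{t_i}\mathcal E'_{s-}dM^c_s.
\end{align*}
The $\rho_i$ are martingale differences with $\bE|\rho_i|^2\le Ca^4(\kappa_n+a^2)$. The middle term of $\sm_i$ equals $-\frac12\{(y^\top w_i)^2-hy^\top\Sg_0y\}$, and $\re\Delta_i^nM=-\int_{t_{i-1}}^{t_i}\int(1-\cos y^\top c)d\tilde\mu$. The compensators cancel against $\re\pi_i$, so
\begin{align}
\frac1n\sum_i\re(\pi_i-\sm_i)=\frac1n\Bigl\{\frac12\sum_i(y^\top w_i)^2+\sum_s(1-\cos y^\top\Delta X_s)\Bigr\}-\frac1n\sum_i\re\rho_i.\label{step1}
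\end{align}
The last term is $o(a^2/\sqrt n)$ in $L^2$.

\emph{Step 2: the logarithm.} Let $s_l$ be the time at which window $l$ starts. Put $\bar\pi_l=h\psi^0_{s_l}$ and $f_i=\pi_i-\bar\pi_l$ for $i\in\mathcal N_l$. By \eqref{psi},
\begin{align*}
|\bar\pi_l|+|f_i|\le Ca^2,\qquad\bE|f_i|^2\le C(a^4k_nh+a^2h)\le Ca^3/\sqrt n.
\end{align*}
By \eqref{mi},
\begin{align*}
R_l:=e^{\bar\pi_l}\hat\varphi_l(v)-1=\frac1{n_l}\sum_{i\in\mathcal N_l}\bigl\{\sm_i-f_i-f_i\sm_i+O(|f_i|^2)\bigr\},
\end{align*}
and so $\bE|R_l|^2\le C(a^2/k_n+a^3/\sqrt n)\le Ca^3/\sqrt n$. Furthermore,
\begin{align*}
\Bigl|-\log\Bigl(|\hat\varphi_l(v)|\vee\frac12\Bigr)-\re(\bar\pi_l-R_l)\Bigr|\le C|R_l|^2.
\end{align*}
Indeed, if $|R_l|\le1/4$, then $|\hat\varphi_l(v)|\ge1/2$ and this is Taylor's formula. Otherwise it holds because the left side is bounded. Consequently,
\begin{align}
\bE\Bigl|-\frac1n\sum_ln_l\log\Bigl(|\hat\varphi_l(v)|\vee\frac12\Bigr)-\frac1n\sum_i\re(\pi_i-\sm_i+f_i\sm_i)\Bigr|\le\frac{Ca^3}{\sqrt n}.\label{step2}
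\end{align}

\emph{Step 3: the cross term.} Write $f_i=f_i'+f_i''$ with $f_i'=h\psi_{t_{i-1}}-\bar\pi_l$. The variable $f_i'$ is $\mathcal F_{t_{i-1}}$-measurable and bounded by $Ca^2$, so $\|n^{-1}\sum_if_i'\sm_i\|_2\le Ca^3/\sqrt n$. By left-continuity and dominated convergence,
\begin{align*}
\omega_n^2:=\bE\sum_i\int_{t_{i-1}}^{t_i}|b_s-b_{t_{i-1}}|^2ds\to0.
\end{align*}
From \eqref{psi} we get
\begin{align*}
\frac1n\sum_i\bE|f_i''|^2\le Ch^2(u^{-4}h+u^{-2}\omega_n^2)=Cha^2(a^2+\omega_n^2).
\end{align*}
The Cauchy--Schwarz inequality and \eqref{mi} now give $n^{-1}\sum_i\bE|f_i''\sm_i|\le C\sqrt h\,a^2(a+\omega_n)$. Hence $n^{-1}\sum_if_i\sm_i=o(a^2/\sqrt n)$ in $L^1$.

Combine this with \eqref{step1} and \eqref{step2}, multiply by $a^{-2}\nabla^2K(v)$ and integrate over $v$. Since $(na^2)^{-1}=u^2/T$, the identities \eqref{ibp} yield
\begin{align*}
\hat\Sg_n=\frac1T\sum_iw_iw_i^\top+\frac1T\sum_s\Delta X_s\Delta X_s^\top\hat K(\Delta X_s/u)+o_p(n^{-1/2}).
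\end{align*}
Different blocks never jump at the same time, so the second term equals $\sum_jA_jB_{j,n}A_j^\top$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th1}}]
By \eqref{Kb}, $|B_{j,n}|\le C\sum_s(|\Delta Y_{j,s}|^2\wedge u^2)$. This tends to $0$ by dominated convergence, and it is at most $Cu^{2-r}\sum_s|\Delta Y_{j,s}|^r$. The other claims follow from Proposition \ref{pr1} and Lemma \ref{lem1}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th2} (i)}]
Let $\mathbf F(\theta)=\log\det\Sg(\theta)+\tr\{\Sg(\theta)^{-1}\Sg_0\}$. By Theorem \ref{th1}, $-2n^{-1}\bH_n$ and its first two derivatives converge in probability to those of $\mathbf F$, uniformly on $\Theta$. By [B1], $\theta_0$ is the only minimizer of $\mathbf F$. As $\Theta$ is compact, $\hat\theta_n\pto\theta_0$. By \eqref{Wid}, $\partial_\theta^2\mathbf F(\theta_0)=2\bI_c$, which is positive definite.

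We have $\theta_n\to\theta_0$ almost surely, and [B2] (b) gives $\Sg(\theta_n)=\Sg_0+\sum_{j\in\cJ}A_jB_{j,n}A_j^\top$. For $j\notin\cJ$, $B_{j,n}=O(u^{2-r})=o(n^{-1/2})$. Hence Proposition \ref{pr1} gives
\begin{align}
\sqrt n\bigl(\hat\Sg_n-\Sg(\theta_n)\bigr)=G_n+o_p(1).\label{cent}
\end{align}
Since $\partial_k\bH_n(\theta)=\frac n2\tr\{\Sg(\theta)^{-1}\partial_k\Sg(\theta)\Sg(\theta)^{-1}(\hat\Sg_n-\Sg(\theta))\}$, it follows that
\begin{align}
n^{-1/2}\partial_\theta\bH_n(\theta_n)=S_n^c+o_p(1),\qquad S^c_n:=\Delta_0^\top\bW_0^{-1}\vech G_n.\label{score}
\end{align}
With probability tending to one, $\hat\theta_n$ and $\theta_n$ lie in an open ball contained in $\Theta$, and $\partial_\theta\bH_n(\hat\theta_n)=0$. Expanding this equation around $\theta_n$ gives
\begin{align}
\sqrt n(\hat\theta_n-\theta_n)=\bI_c^{-1}S_n^c+o_p(1).\label{lin1}
\end{align}
Lemma \ref{lem1} finishes the proof.
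\end{proof}

Let $P_j^\perp$ be the orthogonal projection onto $V_j^\perp$, and put
\begin{align*}
C_j=\frac1T\sum_{s:\ell_s=j}\Delta X_s\Delta X_s^\top,\qquad
U_{j,n}(\epsilon)=\frac{\sqrt n}T\sum_{s\in\cT_\epsilon,\,\ell_s=j}w_{i(s)}\Delta X_s^\top.
\end{align*}

\begin{proposition}\label{pr2}
Under [A1] and [B1]--[B3], $\hat C_{j,n}\pto C_j$ and $\sqrt nP_j^\perp\hat C_{j,n}\approx P_j^\perp U_{j,n}(\epsilon)$. In particular, $\sqrt nP_j^\perp\hat C_{j,n}=O_p(1)$.
\end{proposition}

\begin{proof}
\emph{Step 1: isolating the jumps.} Let $\epsilon_n=a^3$ and $\cT^n=\cT_{\epsilon_n}$. Note that $\lambda(\gamma>\epsilon_n)\le C\epsilon_n^{-2}$. Removing from $X$ its jumps at the times in $\cT^n$ leaves
\begin{align*}
X^n_t=X_0+\int_0^t(b_s+b^n_s)ds+N_t,\qquad N_t=\Sg_0^{1/2}W_t+N^d_t,
\end{align*}
where $b^n_t=-\int_{\{\epsilon_n<\gamma\le1\}}c(t,z)\lambda(dz)$ and $N^d_t=\int_0^t\int_{\{\gamma\le\epsilon_n\}}c\,d\tilde\mu$. By \eqref{bdd} and the Cauchy--Schwarz inequality,
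\begin{align}
|b^n_t|\le C\epsilon_n^{-1},\qquad\|b^n_t-b^n_s\|_2\le C\epsilon_n^{-1}|t-s|^{1/2}.\label{bn}
\end{align}
We use Bernstein's inequality \cite[Lemma 2.1]{vdG}: a real martingale $F$ with $F_0=0$, jumps bounded by $d$ and $\langle F\rangle_t\le v$ satisfies $\bP(F_t\ge x)\le\exp\{-x^2/(2v+2dx)\}$. Applied to the coordinates of $N$, it gives
\begin{align*}
\bP\Bigl(\max_i|\Delta_i^nN|>\frac a2\Bigr)\le Cn\exp\Bigl\{-\frac{a^2}{C(h+a^4)}\Bigr\}\to0.
\end{align*}
The probability that some sampling interval contains two points of $\cT^n$ is at most $Cnh^2\epsilon_n^{-4}\to0$. So, with probability tending to one, $\max_i|\Delta_i^nX^n|\le a$, and every increment with non-zero weight $\chi_n$ has the form
\begin{align*}
\Delta^n_{i(s)}X=\Delta X_s+e_s,\qquad e_s:=\Delta^n_{i(s)}X^n,
\end{align*}
for exactly one $s\in\cT^n$.

Let $F$ be a martingale with $d\tr\langle F\rangle_t\le v\,dt$ that does not jump on $\cT_\epsilon$. Then
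\begin{align*}
\bE\sum_{s\in\cT_\epsilon}|\Delta^n_{i(s)}F|^2\le4T\lambda(\gamma>\epsilon)vh.
\end{align*}
To see this, split the increment at $s$. Use the compensation formula for $F_{s-}-F_{t_{i(s)-1}}$, and optional stopping at the successive points of $\cT_\epsilon$ for $F_{t_{i(s)}}-F_s$. Apply this bound to $N$ with $\epsilon=\epsilon_n$, and to $N^d$ with $\epsilon$ fixed and $v=C\kappa(\epsilon_n)$. Together with \eqref{bn} it gives
\begin{align}
\sum_{s\in\cT^n}|e_s|^2=O_p(h\epsilon_n^{-2}),\qquad\sum_{s\in\cT_\epsilon}|e_s-w_{i(s)}|^2=o_p(h)\quad\text{for fixed }\epsilon.\label{es}
\end{align}

\emph{Step 2: the labels.} The spaces $V_{j'}(\theta)$ depend only on $\beta$, and $\hat\beta_n-\beta_0=O_p(n^{-1/2})$ by Theorem \ref{th2} (i). With \eqref{es} this yields
\begin{align*}
\max_{s\in\cT^n,\,j'}\bigl|\dist(\Delta X_s+e_s,V_{j'}(\hat\theta_n))-\dist(\Delta X_s,V_{j'})\bigr|=o_p(h^{1/4}).
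\end{align*}
Call a jump time \emph{exceptional} if it violates the inequality in [B3]. At a non-exceptional jump time of $Y_j$ we have $\ell_s=j$. At the finitely many exceptional times, $\dist(\Delta X_s,V_{j'})>0$ for $j'<\ell_s$. Hence, almost surely for large $n$, every jump with $|\Delta X_s|\ge a/2$ satisfies
\begin{align*}
\dist(\Delta X_s,V_{j'})\ge(a/2)^\nu>2h^{1/4}\qquad\text{for all }j'<\ell_s.
\end{align*}
With probability tending to one, therefore, $\hat\ell_{i(s)}=\ell_s$ for all $s\in\cT^n$ with $|\Delta X_s|\ge a/2$, and the other $s\in\cT^n$ have weight zero. On this event,
\begin{align*}
\hat C_{j,n}=\frac1T\sum_{s\in\cT^n,\,\ell_s=j}(\Delta X_s+e_s)\,g_n(\Delta X_s+e_s)^\top,\qquad g_n(x):=\chi_n(x)x.
\end{align*}
The function $g_n$ is $3$-Lipschitz, $|g_n(x)|\le|x|$, and $g_n(x)=x$ for $|x|\ge2a$. Thus \eqref{es}, the Cauchy--Schwarz inequality and dominated convergence give $\hat C_{j,n}\pto C_j$. Since $P_j^\perp\Delta X_s=0$ when $\ell_s=j$, and $\sqrt n\sum_s|e_s|^2\pto0$, we also obtain
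\begin{align}
\sqrt nP_j^\perp\hat C_{j,n}=\frac{\sqrt n}TP_j^\perp\sum_{s\in\cT^n,\,\ell_s=j}e_s\,g_n(\Delta X_s)^\top+o_p(1).\label{Cexp}
\end{align}
By \eqref{es}, the terms with $s\in\cT_\epsilon$ add up to $P_j^\perp U_{j,n}(\epsilon)+o_p(1)$.

\emph{Step 3: the remaining jumps.} The probability that all exceptional times belong to $\cT_\epsilon$ tends to one as $\epsilon\to0$. On that event, the sum of $e_sg_n(\Delta X_s)^\top$ over the other times in \eqref{Cexp} equals $\sum_i\Delta_i^nX^n(\Delta_i^nF)^\top$, where
\begin{align*}
F_t=\int_0^t\!\!\int_{E_j\cap\{\epsilon_n<\gamma\le\epsilon\}}g_n(c(s,z))\mu(ds,dz)=\tilde N_t+\int_0^t\tilde b^n_sds.
\end{align*}
Here $\tilde N$ is the compensated integral, so $d\tr\langle\tilde N\rangle_t\le C\kappa(\epsilon)dt$. Since $g_n$ is $3$-Lipschitz, $\tilde b^n$ also satisfies \eqref{bn}. We expand $\sqrt n\sum_i\Delta_i^nX^n(\Delta_i^nF)^\top$ and bound its parts in $L^1$, with constants independent of $\epsilon$.
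\begin{itemize}
\item The martingale $\tilde N$ is purely discontinuous and has no jump in common with $N$, so $[N,\tilde N]=0$. By integration by parts, the $\Delta_i^nN(\Delta_i^n\tilde N)^\top$ are martingale differences with second moments at most $Ch^2\kappa(\epsilon)$. They contribute at most $C\kappa(\epsilon)^{1/2}$.
\item The products of $\int b\,ds$ with $\Delta_i^n\tilde N$ contribute at most $Cn^{3/2}h\{h\kappa(\epsilon)\}^{1/2}\le C\kappa(\epsilon)^{1/2}$.
\item In the products of $\int\tilde b^nds$ with $\Delta_i^nN$, replace the integral by $h\tilde b^n_{t_{i-1}}$. By \eqref{bn}, the error is at most $Cn^{3/2}h^2\epsilon_n^{-1}$. What remains is a sum of martingale differences, which contributes at most $Cnh^{3/2}\epsilon_n^{-1}$. Both bounds tend to $0$. The products of $\int b^nds$ with $\Delta_i^n\tilde N$ obey the same bounds.
\item The products of two drift terms contribute at most $Cn^{3/2}h^2\epsilon_n^{-2}\to0$.
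\end{itemize}
The total has upper limit at most $C\kappa(\epsilon)^{1/2}$, which proves the relation $\approx$. The last claim follows because $U_{j,n}(\epsilon)=O_p(1)$ for fixed $\epsilon$ by Lemma \ref{lem1}.
\end{proof}

Define $S_n(\epsilon)\in\mathbb R^q$ by
\begin{align*}
S_n(\epsilon)^{(k)}=(S_n^c)^{(k)}+\frac{\sqrt n}T\sum_{j=1}^m\sum_{s\in\cT_\epsilon,\,\ell_s=j}\bigl((\partial_kA_j)A_j^-\Delta X_s\bigr)^\top Q_jw_{i(s)}.
\end{align*}

\begin{lemma}\label{lem2}
If $S_n\approx S_n(\epsilon)$, then $S_n\sto\bI^{1/2}Z_q$.
\end{lemma}

\begin{proof}
We have $nh=T$ and $Q_j\Sg_0Q_j=Q_j$. So Lemma \ref{lem1} gives $S_n(\epsilon)\sto\bI(\epsilon)^{1/2}Z_q$, where $\bI(\epsilon)$ is defined like $\bI$ with the sum restricted to $\cT_\epsilon$. As $\epsilon\to0$, $\bI(\epsilon)\to\bI$ almost surely.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th2} (ii)}]
By Theorem \ref{th1} and Proposition \ref{pr2}, $-2n^{-1}\tilde\bH_n$ and its first two derivatives converge in probability, uniformly on $\Theta$, to those of
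\begin{align*}
\tilde{\mathbf F}(\theta)=\mathbf F(\theta)+\sum_j\tr\{Q_j(\theta)C_j\}.
\end{align*}
We have $\tilde{\mathbf F}\ge\mathbf F$, with equality at $\theta_0$. Hence $\mathbf F(\tilde\theta_n)\le\mathbf F(\theta_0)+o_p(1)$, and $\tilde\theta_n\pto\theta_0$.

For $\ell_s=j$ put $y_s=A_j^-\Delta X_s$, so that $\Delta X_s=A_jy_s$. Since $Q_j(\theta)A_j(\theta)=0$,
\begin{align*}
\tr\{Q_j(\theta)C_j\}=\frac1T\sum_{s:\ell_s=j}\bigl((A_j(\theta)-A_j)y_s\bigr)^\top Q_j(\theta)\bigl((A_j(\theta)-A_j)y_s\bigr).
\end{align*}
Thus $\partial_\theta^2\tilde{\mathbf F}(\theta_0)=2\bI$. This gives the claim on $\partial^2_\theta\tilde\bH_n(\tilde\theta_n)$.

Differentiating \eqref{prof} gives, at every $\theta$,
\begin{align*}
x^\top(\partial_kQ_j)x=-2\bigl((\partial_kA_j)A_j^-x\bigr)^\top Q_jx-x^\top Q_j(\partial_k\Sg)Q_jx.
\end{align*}
Hence, with all matrices evaluated at $\theta_n$,
\begin{align*}
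-\frac{\sqrt n}2\tr\bigl\{(\partial_kQ_j)\hat C_{j,n}\bigr\}
=\tr\bigl\{(\partial_kA_j)^\top Q_j\sqrt n\hat C_{j,n}(A_j^-)^\top\bigr\}+\frac12\tr\bigl\{(\partial_k\Sg)Q_j\sqrt n\hat C_{j,n}Q_j\bigr\}.
\end{align*}
Because $V_j(\theta_n)=V_j$, we have $Q_j(\theta_n)=Q_j(\theta_n)P_j^\perp$. So $\hat C_{j,n}$ enters only through the tight sequence $\sqrt nP_j^\perp\hat C_{j,n}$, and replacing $\theta_n$ by $\theta_0$ costs $o_p(1)$. Now use Proposition \ref{pr2}. The second trace disappears since $U_{j,n}(\epsilon)Q_j=0$. Together with \eqref{score}, we obtain
\begin{align*}
\tilde S_n:=n^{-1/2}\partial_\theta\tilde\bH_n(\theta_n)\approx S_n(\epsilon).
\end{align*}
Expanding $\partial_\theta\tilde\bH_n(\tilde\theta_n)=0$ around $\theta_n$, and using $\bI\ge\bI_c>0$, gives
\begin{align}
\sqrt n(\tilde\theta_n-\theta_n)=\bI^{-1}\tilde S_n+o_p(1).\label{lin2}
\end{align}
The result follows from Lemma \ref{lem2}.
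\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th3}}]
We prove local asymptotic mixed normality of a larger experiment, in which $Y=(Y_1,\dots,Y_m)$ is also observed. The last step is the classical argument for the convolution theorem; compare Jeganathan \cite{Jeg}. Le Cam's first and third lemmas are used in the form of \cite[Lemma 6.4 and Theorem 6.6]{vdV}.

Consider the Polish space of pairs $(x,y)$ of a continuous and a c\`adl\`ag path on $[0,T]$, both starting at $0$. Let $P$ be the law of $(X^c,Y)$ and $P^0$ the law of $(\Sg_0^{1/2}W,Y)$. For bounded $b$, Girsanov's change of measure makes $\Sg_0^{-1/2}X^c$ a Wiener process and leaves $\mu$ Poisson with the same intensity. As $Y$ is a function of $\mu$, this gives $P\ll P^0$. By localization the same holds under [A1]. Let $\varrho=dP/dP^0$. Note that $\bI$ is a function of $y$.

Fix $\vartheta$, and put $\theta'=\theta_0+\vartheta/\sqrt n$,
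\begin{align*}
\mathbf R_n=\Sg(\theta')^{1/2}\Sg_0^{-1/2},\qquad D_{j,n}=A_j(\theta')\{A_j^-A_j(\theta')\}^{-1}-A_j,\qquad D_ny=\sum_jD_{j,n}y_j.
\end{align*}
Differentiation gives
\begin{align}
\sqrt nD_{j,n}\to\sum_k\vartheta^{(k)}(\mathbb I_p-A_jA_j^-)\partial_kA_j=\sum_k\vartheta^{(k)}\Sg_0Q_j\partial_kA_j.\label{Dn}
\end{align}
Let $\mathrm{lin}_n$ denote linear interpolation on the grid $(t_i)$, and define
\begin{align*}
\Phi_n(x,y)=\bigl(x+\mathrm{lin}_n[(\mathbf R_n-\mathbb I_p)x+D_ny],\ y\bigr).
\end{align*}
This map replaces the grid values of $x$ by those of $\mathbf R_nx+D_ny$, and keeps the bridges between grid points. Its inverse has the same form, with $(\mathbf R_n^{-1},-\mathbf R_n^{-1}D_n)$ in place of $(\mathbf R_n,D_n)$. Let $P_{n,\vartheta}$ be the law of $\Phi_n$ under $P$. By \eqref{sub}, the law of $\bigl((X^{\theta'}_{t_i})_i,Y\bigr)$ is the law of $\bigl((X_0+x_{t_i}+\sum_jA_jy_{j,t_i})_i,y\bigr)$ under $P_{n,\vartheta}$. So every estimator is a function of $(x,y)$ that does not depend on $\vartheta$.

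\emph{Step 1: zero drift.} Under $P^0$, the path $y$, the increments $w_i=\Delta_i^nx$ and the bridges are independent. The law of $\Phi_n$ under $P^0$ therefore has $P^0$-density
\begin{align*}
\mathbf L_n=\prod_{i=1}^n\frac{\phi(w_i-D_n\Delta_i^ny;\,h\Sg(\theta'))}{\phi(w_i;\,h\Sg_0)},
\end{align*}
where $\phi(\cdot\,;M)$ is the $N(0,M)$ density. Taylor expansion of the terms that do not contain $D_n$ gives
\begin{align*}
\log\mathbf L_n=\vartheta^\top S^c_n-\frac12\vartheta^\top\bI_c\vartheta
+\frac1h\sum_i(D_n\Delta_i^ny)^\top\Sg(\theta')^{-1}\Bigl(w_i-\frac12D_n\Delta_i^ny\Bigr)+o_p(1).
\end{align*}
The matrix $\sum_i\Delta_i^ny(\Delta_i^ny)^\top$ converges in probability to the block diagonal matrix $\sum_s\Delta y_s\Delta y_s^\top$. Conditioning on $y$ shows that $\sqrt n\sum_iw_i(\Delta_i^ny)^\top=O_p(1)$. Hence \eqref{Dn} and the assumption on $\ell_s$ give
\begin{align}
\log\mathbf L_n=\vartheta^\top S_n^*-\frac12\vartheta^\top\bI\vartheta+o_p(1),\qquad
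(S_n^*)^{(k)}=(S_n^c)^{(k)}+\frac{\sqrt n}T\sum_{i,j}\bigl((\partial_kA_j)\Delta_i^ny_j\bigr)^\top Q_jw_i.\label{lamn}
\end{align}
Realize $P^0$ as the model \eqref{model} with $b=0$. Let $Y^\epsilon$ be $Y$ without its jumps on $\cT_\epsilon$. Given $\mu$, the vector $S_n^*-S_n(\epsilon)$ is centered normal with total variance at most
\begin{align*}
C\sum_i|\Delta_i^nY^\epsilon|^2\pto C\sum_{s\notin\cT_\epsilon}|\Delta Y_s|^2.
\end{align*}
Thus $S_n^*\approx S_n(\epsilon)$, and so $S_n^*-\tilde S_n=o_p(1)$. By Lemma \ref{lem2} and \eqref{lin2},
\begin{align}
S_n^*\sto\bI^{1/2}Z_q,\qquad\sqrt n(\tilde\beta_n-\beta_0)=\Pi\bI^{-1}S_n^*+o_p(1)\label{lin3}
\end{align}
under $P^0$. Stable convergence and convergence in probability are preserved by an absolutely continuous change of measure. So \eqref{lamn} and \eqref{lin3}, as statements about functions of $(x,y)$, also hold under $P$.

\emph{Step 2: general drift.} The $P^0$-density of $P_{n,\vartheta}$ is $\mathbf L_n\cdot(\varrho\circ\Phi_n^{-1})$. We claim that $\varrho\circ\Phi_n^{-1}\to\varrho$ in $P^0$-probability.

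The computation of Step 1 applies to $\Phi_n^{-1}$ and gives \eqref{lamn} with $-\vartheta$ in place of $\vartheta$. The limiting likelihood ratio has mean one. By Le Cam's first lemma, the laws of $\Phi_n^{-1}$ under $P^0$ are contiguous to $P^0$. By Lusin's theorem there are continuous functions $\varrho'$ with $P^0(\varrho\ne\varrho')$ arbitrarily small. Contiguity makes $\limsup_nP^0(\varrho\circ\Phi_n^{-1}\ne\varrho'\circ\Phi_n^{-1})$ arbitrarily small as well. Finally, $\Phi_n^{-1}(x,y)\to(x,y)$ for every $(x,y)$, so $\varrho'\circ\Phi_n^{-1}\to\varrho'$. This proves the claim.

Since $\varrho>0$ almost surely under $P$, the likelihood ratio of $P_{n,\vartheta}$ with respect to $P$ is
\begin{align*}
\exp\Bigl\{\vartheta^\top S_n^*-\frac12\vartheta^\top\bI\vartheta+o_p(1)\Bigr\}.
\end{align*}
Its limit has mean one, so $P_{n,\vartheta}$ is contiguous to $P$. By Le Cam's third lemma, $(\bI,S_n^*)$ converges in law under $P_{n,\vartheta}$ to $(\bI,\bI^{1/2}Z_q+\bI\vartheta)$. With \eqref{lin3}, this shows that $\tilde\beta_n$ is regular.

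\emph{Step 3: convolution.} Let $\check\beta_n$ be regular. Along a subsequence, $(\bI,S_n^*,\sqrt n(\check\beta_n-\beta_0))$ converges in law under $P$ to some $(\bI,S,\Xi)$, where $S$ is $N(0,\bI)$ given $\bI$. Regularity and Le Cam's third lemma give
\begin{align*}
\bE\bigl[e^{\ii t^\top\Xi}\,\big|\,\bI\bigr]=\bE\Bigl[\exp\Bigl\{\ii t^\top(\Xi-\Pi\vartheta)+\vartheta^\top S-\frac12\vartheta^\top\bI\vartheta\Bigr\}\,\Big|\,\bI\Bigr]
\end{align*}
almost surely, for all rational $t$ and $\vartheta$. Take a regular conditional distribution. Both sides are continuous in $t$, and the right side is entire in $\vartheta$. So the identity holds for all real $t$ and complex $\vartheta$. The choice $\vartheta=-\ii\bI^{-1}\Pi^\top t$ yields
\begin{align*}
\bE\bigl[e^{\ii t^\top\Xi}\,\big|\,\bI\bigr]=e^{-t^\top\Pi\bI^{-1}\Pi^\top t/2}\,\bE\bigl[e^{\ii t^\top(\Xi-\Pi\bI^{-1}S)}\,\big|\,\bI\bigr],
\end{align*}
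which is the asserted convolution.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th4}}]
By Theorem \ref{th1}, $\hat\Sg_n$ is positive definite with probability tending to one.

(i) Let $\mathbf P_0=\mathbb I_{\bar p}-\bW_0^{-1/2}\Delta_0\bI_c^{-1}\Delta_0^\top\bW_0^{-1/2}$. This is an orthogonal projection of rank $\bar p-q$. Expanding $\Sg(\hat\theta_n)$ around $\theta_n$, and using \eqref{cent} and \eqref{lin1}, we get
\begin{align*}
\sqrt n\,\bW_0^{-1/2}\vech\bigl(\hat\Sg_n-\Sg(\hat\theta_n)\bigr)=\mathbf P_0\bW_0^{-1/2}\vech G_n+o_p(1).
\end{align*}
In particular, $M_n:=\Sg(\hat\theta_n)^{-1}\hat\Sg_n-\mathbb I_p=O_p(n^{-1/2})$. By \eqref{Wid} and Lemma \ref{lem1},
\begin{align*}
\mathbf T_n=n\bigl\{\tr M_n-\log\det(\mathbb I_p+M_n)\bigr\}=\frac n2\tr(M_n^2)+o_p(1)
=\bigl|\mathbf P_0\bW_0^{-1/2}\vech G_n\bigr|^2+o_p(1)\dto\chi^2_{\bar p-q}.
\end{align*}

(ii) The uniform convergence of $-2n^{-1}\bH_n$ to $\mathbf F$ needs only Theorem \ref{th1}. Hence
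\begin{align*}
\frac1n\mathbf T_n\pto\min_{\theta\in\Theta}\bigl\{\mathbf F(\theta)-\log\det\Sg_0-p\bigr\}.
\end{align*}
The function in braces is continuous, and it is positive whenever $\Sg(\theta)\ne\Sg_0$. Since $\Theta$ is compact, the minimum is positive under $H_1$.
\end{proof}

\end{document}
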